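\documentclass[a4paper,11pt]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\lk}{\operatorname{lk}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{Dynamic Output Feedback Stabilization of Dissipative Systems Can Require Linearly Many Controller States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sacchelli, Brivadis, Andrieu, Serres and Gauthier stabilize a dissipative state-affine system with $n$ states, assumed state feedback stabilizable and detectable at the target, by an output feedback with $n$ states. We show that, in the worst case, this order can be lowered by at most a constant factor. Whenever $2\le n-p\le (n-6)/7$, we construct such a system with $p$ outputs, smooth but nonlinear in the input, for which no continuous time-invariant dynamic output feedback with fewer than $n-p$ states makes the origin locally asymptotically stable. The order of the reduced Luenberger observer is therefore optimal in this range. For $n=16,32,64,\dots$, the construction also gives a fully measured system in $\R^n$ for which the least order of such a feedback is exactly $7n/16$.
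\end{abstract}

{\small Keywords: Dynamic output feedback, Dissipative systems, Minimal order, Reduced observers, Topological obstructions}

\section{Introduction}

Consider a state-affine system with linear output,
\begin{equation}\label{sys}
\dot x=A(u)x+B(u),\qquad y=Cx,
\end{equation}
where $x\in\R^n$, $u\in\R^m$ and $y\in\R^p$. It is called \emph{dissipative} when a single positive definite matrix $P$ satisfies
\begin{equation}\label{diss}
PA(u)+A(u)'P\le0
\end{equation}
for all inputs under consideration, the prime denoting transposition. Sacchelli, Brivadis, Andrieu, Serres and Gauthier \cite{source} proved that such a system is semi-globally stabilizable by dynamic output feedback as soon as it is locally stabilizable by state feedback and $(C,A(0))$ is detectable. Their method was later adapted to weakly contractive systems \cite{weak} and to unobservable targets \cite{unobs}. These controllers all simulate the plant, so they have at least $n$ states. Yet stabilization does not require reconstructing the state, and one may hope that a nonlinear controller needs far less memory.

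Lower bounds on the order are classical for linear controllers of linear plants \cite{smith}, and are known for $C^2$ controllers in output regulation \cite{NW}. These bounds do not address controllers that are merely continuous. For those, the main tool is the index of the closed-loop equilibrium \cite{KZ,coron}. It can exclude all orders at once, as in \cite[Theorem 3.1]{unobs}, but this cannot happen under the assumptions of \cite{source}. The work closest to ours is that of Coron and Praly \cite{CP}, who showed that one controller state can be indispensable even when the whole state is measured. To our knowledge, no lower bound proportional to $n$ was known for arbitrary continuous controllers of a stabilizable plant.

In this paper, we prove such a bound within the class studied in \cite{source}. For $2\le n-p\le(n-6)/7$, the worst-case order of a continuous time-invariant locally stabilizing output feedback is exactly $n-p$. The obstruction is geometric. The rest points of the controller form a manifold. We design the plant so that, unless the closed loop has spurious equilibria, certain pieces of this manifold lie on opposite sides of prescribed hyperplanes. These pieces come from a large family of pairwise linked submanifolds, and a Borsuk--Ulam argument shows that separating them takes many dimensions.

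Section~\ref{sec:main} states the result and Section~\ref{sec:proof} proves it. Section~\ref{sec:appli} applies the construction to dynamic state feedback.

\section{Main result}\label{sec:main}

\subsection{Problem statement}

Let $A$ and $B$ be continuous and let $C$ have rank $p$. A \emph{dynamic output feedback of order} $r\ge0$ is a system
\begin{equation}\label{ctrl}
\dot z=\varphi(y,z),\qquad u=\kappa(y,z),\qquad z\in\R^r,
\end{equation}
with $\varphi$ and $\kappa$ continuous. It is \emph{locally} (resp.\ \emph{globally}) \emph{stabilizing} if $(x,z)=(0,0)$ is a locally (resp.\ globally) asymptotically stable equilibrium of \eqref{sys}, \eqref{ctrl}. Solutions need not be unique, and stability refers to all of them. We do not require $\kappa(0,0)=0$.

We ask how small $r$ can be under the hypotheses of \cite{source}, which we now recall. We require dissipativity for all inputs, whereas \cite{source} needs it only for inputs generated by the state feedback.

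\begin{assum}[State feedback stabilizability]\label{A1}
Some continuous $\lambda$ with $\lambda(0)=0$ makes $0$ locally asymptotically stable for $\dot x=A(\lambda(x))x+B(\lambda(x))$.
\end{assum}
\begin{assum}[Dissipativity]\label{A2}
Some positive definite $P$ satisfies \eqref{diss} for all $u\in\R^m$.
\end{assum}
\begin{assum}[Target detectability]\label{A3}
Some matrix $L$ makes $A(0)-LC$ Hurwitz.
\end{assum}

\subsection{Statement of the result}

\begin{thm}\label{main}
Let $n$ and $p$ be integers with $2\le n-p\le(n-6)/7$. There is a system \eqref{sys} with $n$ states and $p$ independent outputs, with $A$ of class $C^\infty$ and $B$ linear, that has the following properties.
\begin{enumerate}
\item[(i)] Assumptions~\ref{A1}, \ref{A2} and \ref{A3} hold. Moreover, $\lambda$ is $C^\infty$ and globally stabilizing, $P=I$, and the system is observable for every input on every time interval.
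\item[(ii)] Some $C^\infty$ dynamic output feedback of order $n-p$ is globally stabilizing.
\item[(iii)] No dynamic output feedback \eqref{ctrl} of order less than $n-p$ is locally stabilizing.
\end{enumerate}
\end{thm}

\subsection{Discussion on the result}

\begin{rem}[on the plants]
The plants have port-Hamiltonian dynamics, with a constant interconnection matrix and a damping matrix that depends nonlinearly on the input. By (i), the bound is not caused by observability singularities. The numbers of inputs and outputs grow with $n-p$.
\end{rem}

\begin{rem}[on the controllers]
As in \cite{source}, the controller is continuous and time-invariant, and its state converges to an equilibrium. No claim is made for discontinuous or time-varying controllers.
\end{rem}

Luenberger's reduced observer \cite{luen} gives a matching upper bound. We recall the standard argument.

\begin{cor}\label{cor}
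For $2\le n-p\le(n-6)/7$, the least $r$ such that every system \eqref{sys} satisfying Assumptions~\ref{A1}--\ref{A3} has a locally stabilizing feedback \eqref{ctrl} of order at most $r$ is $n-p$. In particular, for $n\ge20$, the order $n$ in \cite{source} cannot be replaced by any number below $\lfloor(n-6)/7\rfloor$, even for local stabilization.
\end{cor}

\begin{proof}
The lower bound is Theorem~\ref{main}. For the upper bound, take coordinates $x=(y,x_2)$ and split $A$ into blocks. By the Hautus test, $(A_{12}(0),A_{22}(0))$ is detectable. Choose $L$ with $A_{22}(0)-LA_{12}(0)$ Hurwitz, and set
\[
\hat x=(y,z+Ly),\qquad u=\lambda(\hat x),\qquad \dot z=\begin{pmatrix}-L&I\end{pmatrix}\bigl(A(u)\hat x+B(u)\bigr).
\]
With $\eps=z+Ly-x_2$, we have near the origin
\[
\dot\eps=(A_{22}(u)-LA_{12}(u))\eps,\qquad
\dot{\hat x}=A(\lambda(\hat x))\hat x+B(\lambda(\hat x))+O(|\eps|).
\]
Take a smooth strict Lyapunov function for the field in Assumption~\ref{A1} \cite{kurz}. While $\hat x$ stays in a small sublevel set, a fixed positive definite quadratic form in $\eps$ decays exponentially. If $\eps(0)$ is small enough, $\hat x$ cannot leave that set. This gives stability, and $\eps\to0$ then gives $\hat x\to0$.
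\end{proof}

\section{Proof}\label{sec:proof}

Throughout this section, $q\ge1$ is a power of two and
\[
d=16q,\qquad N=d-1,\qquad 2\le k\le7q.
\]
We identify $\R^k$ and $\R^{7q}$ with the spans of the first coordinate vectors $\iota_1,\iota_2,\dots$ of $\R^N$. Homology and cohomology have coefficients in $\mathbb Z/2$, and $w_j$ denotes the $j$th Stiefel--Whitney class. We use the following published facts.

\begin{enumerate}
\item[(F1)] An asymptotically stable equilibrium of a continuous vector field is an isolated zero of index $\pm1$. See \cite[\S52]{KZ}, together with \cite{kurz} when solutions are not unique.
\item[(F2)] Every mod $2$ homology class of a CW pair is the image of the fundamental class of a compact smooth manifold with boundary. For an absolute class, the manifold can be taken closed \cite{thom,CF}.
\item[(F3)] Over a complex of dimension $j$, every stable class of real vector bundles has a representative of each rank $\ge j$. Stably isomorphic bundles of equal rank $>j$ are isomorphic \cite{hus}.
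\item[(F4)] Over the space of $q$-element subsets $\sigma\subset\mathbb C$, let $E$ be the bundle whose fibre consists of the functions $\sigma\to\R$. Since $q$ is a power of two, $w_{q-1}(E)\ne0$ \cite{fuks,CH}.
\item[(F5)] Let a closed submanifold of $\R^N$ of codimension $>j$ carry $j$ independent normal fields. An isotopy of the submanifold and its fields turns the fields into $\iota_1,\dots,\iota_j$ (the multi-compression theorem \cite{RS}).
\end{enumerate}

The proof consists of four lemmas. The first two are topological. The third stabilizes a plant built from the first, and the fourth finds spurious equilibria when the controller is too small.

\subsection{A manifold whose translates are linked}

The linking number of two disjoint closed submanifolds $F_1,F_2\subset\R^N$ whose dimensions add up to $N-1$ is the mod $2$ degree of $(f_1,f_2)\mapsto(f_1-f_2)/|f_1-f_2|$. The construction below uses planar configurations labelled by unit octonions. This idea is borrowed from Mahowald's use of $\Omega^2S^9$ in \cite{mah}.

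\begin{lem}\label{link}
There is a closed submanifold $F\subset\R^N$ of dimension $8q-1$ such that $(f,e)\mapsto f+e$ embeds $F\times\{e\in\R^{7q}:|e|\le2\}$ in $\R^N$, and $F+e$ and $F-e$ have odd linking number for every unit vector $e\in\R^{7q}$.
\end{lem}

\begin{proof}
\textbf{Step 1: the manifold.}
By (F2) and (F4), there is a closed connected manifold $T$ of dimension $q-1$ with a smooth family of $q$-element sets $\sigma(t)\subset\mathbb C$, $t\in T$, such that $w_{q-1}(E)[T]=1$. We keep the name $E$ for its pullback to $T$. Let $S^7$ be the unit sphere of the octonions $\mathbb O$, and set
\[
F=\{(t,g): t\in T,\ g:\sigma(t)\to S^7\}.
\]
This is a closed manifold of dimension $8q-1$, fibred over $T$ by $\pi(t,g)=t$. It lies in the total space of $E\otimes\mathbb O$ with normal bundle $\pi^*E$. Hence its stable tangent bundle is pulled back from $T$.

Embed $F$ in $\R^N$ by Whitney's theorem. The normal bundle $\nu$ has rank $8q>\dim F$. By (F3),
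\begin{equation}\label{normal}
\nu\cong\pi^*\alpha\oplus\R^{7q}
\end{equation}
for some bundle $\alpha$ of rank $q$ over $T$.

\smallskip\noindent\textbf{Step 2: a bundle over $F\times S^1$.}
Write $S^1=\R\cup\{\infty\}$, with coordinate $\theta$, and let $\Pi:F\times S^1\to T$ be the projection. Let $\beta$ be the bundle over $F\times S^1$ obtained from $\pi^*(E\otimes\mathbb O)$ by gluing a vector $\phi:\sigma(t)\to\mathbb O$ at $\theta=-\infty$ to the pointwise product $g\phi$ at $\theta=+\infty$. We claim that
\begin{equation}\label{numbers}
w_{8q}(\beta)[F\times S^1]=1,\qquad
\bigl(w_{8q-j}(\beta)\,\Pi^*\omega\bigr)[F\times S^1]=0\quad(\omega\in H^j(T),\ j\ge1).
\end{equation}

Fix a smooth nondecreasing $h:\R\to[0,1]$, equal to $0$ near $-\infty$ and to $1$ near $+\infty$, with $h(0)=1/2$ and positive derivative at $0$. Given a section $\mu$ of $E$, put $h_c=h(\theta-\mu_t(c))$ for $c\in\sigma(t)$. The formula
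\[
(\Lambda\phi)(c)=\bigl(1-h_c+h_c\,g(c)\bigr)\phi(c)
\]
respects the gluing and defines a bundle map $\Lambda:\Pi^*(E\otimes\mathbb O)\to\beta$. The factor in front of $\phi(c)$ vanishes exactly when $g(c)=-1$ and $\theta=\mu_t(c)$.

For the first identity, choose $\mu$ so that its image in the quotient $E/\R$ by the constant functions is transverse to zero. This image has an odd number of zeros, since $w_{q-1}(E/\R)[T]=1$. The section $\Lambda1$ of $\beta$ vanishes exactly when $g\equiv-1$ and $\mu_t\equiv\theta$, so it has the same number of zeros. They are nondegenerate. Indeed, at such a zero the differentials of the imaginary parts are $\frac12\,\mathrm d\operatorname{Im}g(c)$, and those of the real parts are nonzero multiples of $\mathrm d(\theta-\mu_t(c))$. This proves the first identity.

For the second, we may assume $j\le q-1$. By (F2), represent the Poincar\'e dual of $\omega$ by a smooth map $T_1\to T$ from a closed manifold of dimension $q-1-j$. Pull the whole construction back to $T_1$. The number to be computed is then the value of $w_{8q-j}(\beta)$ on the pulled-back manifold.

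Choose a generic section $\mu$ over $T_1$. Equality of $i$ of the numbers $\mu_t(c)$ is a condition of codimension $i-1$, so at most $q-j$ of them coincide at any $t$. Thus at least $j$ factors in $\Lambda$ are nonzero at every point. As $\mathbb O$ has no zero divisors, $\Lambda\phi=0$ forces $\phi$ to vanish at $j$ or more points of $\sigma(t)$.

Identify $\mathbb O$ with $\mathbb C^4$ as a real vector space. The polynomials $\phi:\mathbb C\to\mathbb C^4$ of degree less than $j$ form a real space of dimension $8j$, and a nonzero one has fewer than $j$ roots. Their images under $\Lambda$ give $8j$ pointwise independent sections of the pulled-back bundle $\beta$. Its Stiefel--Whitney classes therefore vanish in degrees above $8q-8j$, and in particular in degree $8q-j$. This proves \eqref{numbers}.

\smallskip\noindent\textbf{Step 3: changing the normal frame.}
By (F3), the stable class $\beta+\Pi^*(\alpha-E\otimes\mathbb O)$ has a representative $\beta_1$ of rank $8q$. The Whitney product formula and \eqref{numbers} give $w_{8q}(\beta_1)[F\times S^1]=1$. The restriction of $\beta_1$ to $F\times\{0\}$ is stably isomorphic to $\nu$, hence isomorphic to $\nu$ by (F3). So $\beta_1$ is obtained from $\nu\times[0,1]$ by gluing the ends with an automorphism $\gamma$ of $\nu$.

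For a nowhere zero section $\mathsf n$ of $\nu$, let $\lk(\mathsf n)\in\mathbb Z/2$ be the linking number of $F$ with a small push-off of $F$ along $\mathsf n$. During a generic homotopy of sections from $\mathsf n$ to $\gamma\mathsf n$, the push-off crosses $F$ transversally at each zero, and the linking number changes by one. Such a homotopy is a section of $\beta_1$. Therefore
\[
\lk(\mathsf n)+\lk(\gamma\mathsf n)=w_{8q}(\beta_1)[F\times S^1]=1.
\]
Take independent normal fields $\mathsf n_1,\dots,\mathsf n_{7q}$ from \eqref{normal}. Applying $\gamma$ to all of them if necessary, we get $\lk(\mathsf n_1)=1$.

Since $8q>7q$, (F5) lets us assume $\mathsf n_i=\iota_i$ for all $i$. Then $(f,e)\mapsto f+e$ is an embedding for $e$ in a small ball of $\R^{7q}$, which has radius $2$ after a dilation. The linking number of $F+e$ and $F+\tilde e$ is constant on the connected set of pairs $e\ne\tilde e$ in this ball, so it equals $\lk(\mathsf n_1)=1$.
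\end{proof}

\subsection{Linked translates cannot be separated}

Fix $F$ as in Lemma~\ref{link}. The next lemma is a relative version of the classical deleted product obstruction to embeddings, surveyed in \cite{skop}.

\begin{lem}\label{BU}
Let $M$ be a smooth $N$-manifold without boundary, and let $b:M\to\R^N$ be a smooth proper map of odd degree. There is no continuous injection $J=(J_1,J_2):M\to\R^k\times\R^{N-1}$ such that
\begin{equation}\label{side}
e'J_1(\zeta)>0\quad\text{whenever } e\in S^{k-1}\text{ and } b(\zeta)\in F+e.
\end{equation}
\end{lem}

\begin{proof}
Put $\ell=N+k-1$. On a space $Y$ with a free involution $\tau$, call a map $\Phi$ to $\R^\ell$ \emph{odd} if $\Phi\circ\tau=-\Phi$. Odd maps are the sections of a bundle of rank $\ell$ over $Y/\tau$. A nowhere zero odd map on an invariant subcomplex $Y_0$ thus has a relative Euler class in $H^\ell(Y/\tau,Y_0/\tau)$. This class is natural, and is invariant under nowhere zero odd homotopies. When $Y$ is a compact $\ell$-manifold with boundary $Y_0$, its value on the fundamental class is the \emph{Euler number}. It counts, mod $2$, the pairs of zeros of any odd extension with nondegenerate zeros.

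Let $W=\{(c,\tilde c)\in\R^N\times\R^N:c\ne\tilde c\}$, with $\tau$ exchanging the factors. It contains the invariant closed submanifold
\[
X=\{(f+e,\tilde f-e):f,\tilde f\in F,\ e\in S^{k-1}\}\cong F\times F\times S^{k-1}
\]
of dimension $\ell-1$. The map $\Phi=(e,0)\in\R^k\times\R^{N-1}$ is odd on $X$. Let $o\in H^\ell(W/\tau,X/\tau)$ be its relative Euler class.

\smallskip\noindent\textbf{Step 1: $o\ne0$.}
Set $\Gamma(f,\tilde f,e)=(f-\tilde f+2e)/|f-\tilde f+2e|$. By Lemma~\ref{link}, $\Gamma(\cdot,\cdot,\iota_k)$ has odd degree. Choose an orthogonal matrix $U$ such that $-U^{-1}\iota_1$ is a regular value of this map.

For large $R_0$, the sphere $S=\{(c,-c):|c|=R_0\}\subset W$ misses $X$. Extend $\Phi$ to $S$ by
\[
\Phi(c,-c)=(0,Uc/R_0)\in\R^{k-1}\times\R^N.
\]
The resulting class $o_1\in H^\ell(W/\tau,(X\cup S)/\tau)$ restricts to $o$. Since $k\ge2$, we have $\dim S<\ell-1$, so $H^{\ell-1}(S/\tau)=0$. By the exact sequence of the triple, this restriction is injective. It suffices to prove $o_1\ne0$.

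Join each point of $X$ to $(R_0\Gamma,-R_0\Gamma)\in S$ by a segment. Along it, the difference of the two components remains a positive multiple of $\Gamma$. This gives an equivariant map $X\times[0,1]\to W$. The pulled-back boundary data have the odd extension
\[
(1-t)(e,0)+t(0,U\Gamma).
\]
The two terms share only the $k$th coordinate. Hence each pair of zeros has exactly one representative with
\[
e=\iota_k,\qquad t=1/2,\qquad \Gamma(f,\tilde f,\iota_k)=-U^{-1}\iota_1.
\]
There is an odd number of these. They are nondegenerate: the differential is block triangular, with invertible blocks given by the first $k-1$ coordinates in the variable $e$, the $k$th in $t$, and the last $N-1$ in $(f,\tilde f)$. Thus $o_1\ne0$.

\smallskip\noindent\textbf{Step 2: lifting to $M$.}
By Step 1 and (F2), there are a compact $\ell$-manifold $Y$ with a free involution and an equivariant map $\Theta:(Y,\partial Y)\to(W,X)$ such that the boundary data $\Phi\circ\Theta=(e(\cdot),0)$ have Euler number $1$.

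Suppose $J$ exists. If $\upsilon\in\partial Y$ and $(b(\zeta),b(\tilde\zeta))=\Theta(\upsilon)$, then \eqref{side}, applied to $e(\upsilon)$ and to $-e(\upsilon)$, gives
\begin{equation}\label{strict}
e(\upsilon)'\bigl(J_1(\zeta)-J_1(\tilde\zeta)\bigr)>0.
\end{equation}
Keep the function $e(\cdot)$ fixed. Since $\partial Y$ is compact and $b$ is proper, this implication survives small perturbations of $\Theta$. Working in the quotients by $\tau$, perturb $\Theta$ equivariantly so that it is smooth and both $\Theta$ and $\Theta|_{\partial Y}$ are transverse to $b\times b$. Then
\[
\widehat Y=\{(\upsilon,\zeta,\tilde\zeta)\in Y\times M\times M:\ \Theta(\upsilon)=(b(\zeta),b(\tilde\zeta))\}
\]
is a compact $\ell$-manifold with a free involution, whose boundary is the part over $\partial Y$.

If $\upsilon$ is a regular value of $\widehat Y\to Y$, transversality implies that both components of $\Theta(\upsilon)$ are regular values of $b$. The number of preimages of $\upsilon$ is then a product of two odd numbers. So $\widehat Y/\tau\to Y/\tau$ preserves the mod $2$ fundamental class, and the data $(e(\upsilon),0)$ have Euler number $1$ on $\widehat Y$.

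On the other hand, $\zeta\ne\tilde\zeta$ on $\widehat Y$, so $J(\zeta)-J(\tilde\zeta)$ is a nowhere zero odd map on all of $\widehat Y$. By \eqref{strict}, the linear homotopy from this map to $(e(\upsilon),0)$ does not vanish on the boundary. The Euler number is therefore $0$, a contradiction.
\end{proof}

\subsection{A plant that is stabilized with $k$ states}

Let $K=F+S^{k-1}$, a compact submanifold of $\R^N$. Choose $R>0$ and smooth maps $\chi:\R^N\to[0,1]$ and $\psi:\R^N\to\R^k$ such that
\begin{itemize}
\item $\chi^{-1}(0)=K$, and $\psi(f+e)=e$ for $f\in F$ and $e\in S^{k-1}$;
\item for $|b|\ge R$, $\chi(b)=1$ and $\psi(b)$ consists of the first $k$ coordinates of $b$.
\end{itemize}
For $a\in\R^d$, superscripts denote coordinates and subscripts denote the blocks $a=(a_1,a_2)\in\R^k\times\R^{d-k}$. If $a^d>0$, put $b(a)=(a^1,\dots,a^N)/a^d$. Define
\[
G(a)=\begin{cases}\bigl(a^d\,\psi(b(a)),\ \chi(b(a))\,a_2\bigr)&\text{if }a^d>0,\\ a&\text{otherwise.}\end{cases}
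\]
We have $G(a)=a$ unless $a^d>0$ and $|b(a)|<R$. Hence $G$ is smooth away from $0$, and $G(a)=a$ when $|a_1|\ge R|a_2|$. Moreover, $G$ is positively homogeneous of degree one, vanishes only at $0$, and satisfies
\begin{equation}\label{onK}
G(a)=a^d(e,0)\quad\text{if } a^d>0,\ e\in S^{k-1}\text{ and } b(a)\in F+e.
\end{equation}
Let $\rho(t)=\exp(-1/t^2)$, with $\rho(0)=0$, and set $H(a)=\rho(|a|)G(a)$. The map $H=(H_1,H_2)$ is $C^\infty$ on $\R^d$ and has a bounded derivative.

The plant has state $(\xi,s,\eta)\in\R^d\times\R^k\times\R^k$ and input $(a,v)\in\R^d\times\R^k$:
\begin{equation}\label{plant}
\left\{\begin{aligned}
\dot\xi&=-H(a)H(a)'\xi,\\
\dot s&=-s-\eta+v,\\
\dot\eta&=s,
\end{aligned}\right.
\qquad y=(\xi,s).
\end{equation}
Both its state feedback and its output feedback come from the next lemma.

\begin{lem}\label{stab}
Let $V(\xi,\eta)=\xi_1-H_1(\eta,\xi_2)$. The origin of $\R^d\times\R^k\times\R^k$ is globally asymptotically stable for
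\begin{equation}\label{cl}
\dot\xi=-H(a)H(a)'\xi,\qquad \dot\eta=V(\xi,\eta)+\delta,\qquad \dot\delta=-\delta,\qquad\text{where } a=(\eta,\xi_2).
\end{equation}
\end{lem}

\begin{proof}
The norms $|\xi|$ and $|\delta|$ do not increase. If $|\eta|>R|\xi(0)|$, then $H_1(a)=\rho(|a|)\eta$, so
\[
\frac{\mathrm d|\eta|}{\mathrm dt}\le|\xi(0)|+|\delta(0)|-\rho(|\eta|)|\eta|.
\]
The function $t\mapsto t\rho(t)$ is an increasing homeomorphism of $[0,\infty)$. Hence all trajectories are bounded and the origin is stable.

Consider a complete trajectory contained in an $\omega$-limit set. Along it, $\delta=0$ and $|\xi|$ is constant. Thus $H(a)'\xi=0$, and $\xi$ itself is constant. Since $H_2(a)$ is a nonnegative multiple of $a_2=\xi_2$, we get $H_1(a)'\xi_1\le0$. Therefore
\[
\frac{\mathrm d}{\mathrm dt}(\xi_1'\eta)=|\xi_1|^2-\xi_1'H_1(a)\ge|\xi_1|^2.
\]
Boundedness forces $\xi_1=0$, and then $H_2(a)'\xi_2=0$.

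Suppose $\xi_2\ne0$. Then $a^d=\xi^d>0$ and $\chi(b(a))=0$, so $b(a)$ stays in $K$. At $b(a)=f+e$, its velocity is $-\rho(|a|)e\ne0$ by \eqref{onK}. But $e$ is not tangent to $K$ at $f+e$, because $K$ is the level $|e|=1$ of the embedding in Lemma~\ref{link}. This contradiction shows that $\xi=0$.

Finally, $\dot\eta=-\rho(|\eta|)\eta$, whose only solution bounded on $\R$ is $0$. So every $\omega$-limit set is $\{0\}$.
\end{proof}

\subsection{Fewer states create equilibria}

\begin{lem}\label{equil}
Let $r=k-1$. Let $\varphi$ and $a$ be continuous maps from a neighbourhood of $0$ in $\R^d\times\R^r$ to $\R^r$ and $\R^d$, respectively. Assume that $0$ is an isolated zero of $\varphi(0,\cdot)$ of odd index. Then there are points $(\xi,z)$ arbitrarily close to $0$ such that
\[
\xi\ne0,\qquad\varphi(\xi,z)=0,\qquad H(a(\xi,z))'\xi=0.
\]
\end{lem}

\begin{proof}
Suppose not. Choose a small closed ball $D\subset\R^r$ centred at $0$, and then a small $\eps>0$, so that $\varphi(0,\cdot)$ vanishes in $D$ only at $0$ and $\varphi$ does not vanish on $\{|\xi|\le\eps\}\times\partial D$. Let $S_\eps=\{|\xi|=\eps\}$. The zeros of $\varphi$ in $S_\eps\times D$ form a compact subset of the relatively open set
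\[
O=\{(\xi,z)\in S_\eps\times\operatorname{int}D:\ H(a(\xi,z))'\xi\ne0\}.
\]
Approximate $\varphi$ uniformly on $S_\eps\times D$ by a smooth map having $0$ as a regular value. If the approximation is close enough, its zero set is a closed $N$-manifold in $O$, and its degree on each $\{\xi\}\times D$ is odd. The projection of this manifold to $S_\eps$ thus has odd degree. Choose a connected component $Z$ on which the degree is odd.

On $Z$, the map $a$ does not vanish, and $G(a)'\xi$ has a constant sign $\varsigma\in\{\pm1\}$. Approximating $a/|a|$, we obtain a smooth map $\hat a:Z\to S^N$ with
\begin{equation}\label{acute}
G(\hat a)'(\varsigma\xi)>0\quad\text{on }Z.
\end{equation}
Hence $G(\hat a)/|G(\hat a)|$ is homotopic to $\varsigma\xi/\eps$, which has odd degree. By multiplicativity of the degree, $\hat a$ has odd degree. Let $M=\{\hat a^d>0\}\subset Z$. Since $a\mapsto b(a)$ is a diffeomorphism from the open upper hemisphere onto $\R^N$, the map $b\circ\hat a:M\to\R^N$ is smooth, proper and of odd degree.

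Now define
\[
J(\xi,z)=\bigl(\exp(z^1)\,\varsigma\xi,\ z^2,\dots,z^r\bigr)\in\R^{d+r-1}=\R^k\times\R^{N-1}.
\]
This map is injective on $M$, because $|\xi|=\eps$ there. By \eqref{onK} and \eqref{acute}, it satisfies \eqref{side} for $b\circ\hat a$. This contradicts Lemma~\ref{BU}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $k=n-p$, so that $p\ge6k+6$. Let $q$ be the least power of two with $7q\ge k$. Either $q=1$ or $16q<32k/7$. In both cases $16q\le5k+6$, so $d+k\le p$.

Add to \eqref{plant} $p-d-k$ uncoupled measured states obeying $\dot x^i=-x^i$. The resulting system has $n$ states and $p$ outputs. The added states do not affect (i) or (ii). They do not affect (iii) either, since a stable closed loop can be restricted to the invariant subspace where they vanish. So it suffices to study \eqref{plant}.

(i) The symmetric part of $A(u)$ is $\operatorname{diag}(-H(a)H(a)',-I,0)\le0$. The identity $\eta=v-s-\dot s$ gives observability for every input, and in particular Assumption~\ref{A3}. Define the smooth state feedback $\lambda$ by
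\[
a=(\eta,\xi_2),\qquad v=\eta+V-\frac{\partial V}{\partial\xi}H(a)H(a)'\xi+\frac{\partial V}{\partial\eta}s.
\]
It vanishes at $0$. In the global coordinates $(\xi,\eta,\delta)$ with $\delta=s-V(\xi,\eta)$, the closed loop is \eqref{cl}, and Lemma~\ref{stab} applies.

(ii) Take $\dot z=V(\xi,z)$, $a=(z,\xi_2)$ and $v=0$. The $(\xi,z)$-subsystem is \eqref{cl} with $\delta=0$. The $(s,\eta)$-subsystem is linear and asymptotically stable.

(iii) Suppose that $\dot z=\varphi(\xi,s,z)$, $a=a(\xi,s,z)$, $v=v(\xi,s,z)$ is locally stabilizing and has order less than $k$. After adding uncoupled stable controller states, its order is $k-1$. Since the origin is an equilibrium, $v(0,0,0)=0$. Observe that
\begin{equation}\label{rest}
\varphi(\xi,0,z)=0,\quad H(a(\xi,0,z))'\xi=0
\quad\Longrightarrow\quad
\bigl(\xi,0,v(\xi,0,z),z\bigr)\text{ is an equilibrium}.
\end{equation}
The origin is an isolated equilibrium. Taking $\xi=0$ in \eqref{rest} shows that $0$ is an isolated zero of $\varphi(0,0,\cdot)$.

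The subspace $\{\xi=0\}$ is invariant. The closed-loop field on it is the member $t=1$ of the family
\[
(s,\eta,z)\longmapsto\bigl(-ts-\eta+t\,v(0,s,z),\ s,\ \varphi(0,ts,z)\bigr),\qquad t\in[0,1].
\]
In a fixed neighbourhood of $0$, a zero of any member has $s=0$, then $z=0$, then $\eta=0$. The index is therefore independent of $t$, and it is $\pm1$ by (F1). At $t=0$, the field is the product of an invertible linear map and $\varphi(0,0,\cdot)$. So $\varphi(0,0,\cdot)$ has index $\pm1$.

Apply Lemma~\ref{equil} to $\varphi(\xi,0,z)$ and $a(\xi,0,z)$. By \eqref{rest}, nonzero equilibria accumulate at the origin, which is a contradiction.
\end{proof}

\begin{rem}[on well-posedness]
In \cite{source}, the closed loop with the Luenberger observer is also assumed to have unique solutions for all positive times. This holds for our plants. The field is smooth, and the observer error grows at most exponentially for any constant gain, because $A(u)+A(u)'\le0$. Since $V$ has a bounded derivative, the estimate obeys \eqref{cl} up to a perturbation bounded by a multiple of that error. Hence $\xi$ and $\delta$, and then $\eta$, remain bounded on bounded time intervals.
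\end{rem}

\section{Examples and applications}\label{sec:appli}

The first block of \eqref{plant} measures how large the gap between static and dynamic state feedback found in \cite{CP} can be.

\begin{thm}\label{state}
Let $n\ge16$ be a power of two. There is a $C^\infty$ map $H:\R^n\to\R^n$ such that
\begin{equation}\label{rankone}
\dot x=-H(u)H(u)'x,\qquad y=x,
\end{equation}
has a $C^\infty$ globally stabilizing feedback \eqref{ctrl} of order $7n/16$, and no locally stabilizing feedback \eqref{ctrl} of smaller order.
\end{thm}

\begin{proof}
Take $q=n/16$, $k=7q$ and $H$ as above. Lemma~\ref{stab} with $\delta=0$ gives the feedback of order $k$. A locally stabilizing feedback of smaller order can be enlarged to order $k-1$. By (F1) on the invariant subspace $\{x=0\}$, the map $\varphi(0,\cdot)$ has an isolated zero of index $\pm1$ at $0$. Lemma~\ref{equil} then gives nonzero equilibria arbitrarily close to the origin.
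\end{proof}

\begin{exmp}[Sixteen states]
For $q=1$, the manifold $T$ is a point and $F$ is a $7$-sphere in $\R^{15}$. System \eqref{rankone} has $16$ states, all measured, and no input can increase $|x|$. Nevertheless, a stabilizing feedback \eqref{ctrl} needs $7$ states.
\end{exmp}

\begin{exmp}[A better constant with a detectable target]
If only Assumptions~\ref{A1}--\ref{A3} are wanted, the variable $s$ can be dropped. For $k=7q$, consider
\[
\dot\xi=-H(a)H(a)'\xi,\qquad\dot\eta=-\eta+v,\qquad y=\xi.
\]
This system has $n=23q$ states, and it is dissipative and detectable at the target. By Lemma~\ref{stab}, the state feedback $a=(\eta,\xi_2)$, $v=\eta+V(\xi,\eta)$ is globally stabilizing. Any stabilizing output feedback also stabilizes \eqref{rankone}, and the converse holds with $v=0$. By Theorem~\ref{state}, the least order is $n-p=7n/23$.
\end{exmp}

\section{Conclusion}

Under the assumptions of \cite{source}, a continuous time-invariant stabilizing output feedback can require a number of states proportional to the dimension of the plant. The order of the controller of \cite{source} is thus optimal up to a constant factor. For local stabilization with $2\le n-p\le(n-6)/7$, the order of the reduced observer is exactly optimal. Our construction does not determine the best constant, and it does not cover plants with a fixed number of outputs or plants that are affine in the input.

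\end{document}
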